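# Worst-Case Tightness of Nested Generalized Disjunctive Programs: A Square-Root Law for the Hull Reformulation

Claude

*Autonomous unpublished manuscript*

## Abstract

A Generalized Disjunctive Program (GDP) with nested disjunctions can be reformulated directly, converted to an equivalent single-level model, or flattened via basic steps. The three Hull relaxations are known to be ordered by inclusion. This work determines how far apart their bounds can be for monotone models, in which raising a variable never violates a convex constraint and never lowers the cost. If $s$ disjuncts carry constraints, the worst-case ratio between the optimum and the single-level bound is exactly $s-1$. For the nested bound it is $\sqrt{s/2}+1/4+o(1)$, with no dependence on the number of levels, the number of variables, or the nonlinearity of the constraints. This is also the largest factor that flattening can gain. When homogeneous material balances are added, the nested ratio is at most $\sqrt s$, with equality whenever $s$ is a perfect square. The upper bounds come from a rounding procedure that reflects a fixed weighting of the hierarchy through the relaxed solution.

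## 1. Introduction

Generalized Disjunctive Programming describes discrete-continuous decisions through disjunctions of algebraic constraints (Balas, 1985; Raman & Grossmann, 1994). When one decision opens up others, it is natural to place disjunctions inside disjuncts. Perez and Grossmann (2023) formalize such models and compare three treatments:

- Extract the inner disjunctions with the help of slack disjuncts (Vecchietti & Grossmann, 2000).
- Apply the Hull reformulation from the inside out (van den Heever & Grossmann, 1999).
- Flatten the hierarchy via basic steps, at a possibly exponential cost in size.

They prove that the second relaxation is contained in the first, and observe that the third may be tighter still. In one of their case studies, keeping the hierarchy reduces the relaxation gap from 3163% to 9%.

These inclusions leave two quantitative questions open. How much can be lost by extracting the nested disjunctions? And how much can remain for flattening to recover? The nested relaxation convexifies sibling disjunctions separately at every level, so its errors might be expected to accumulate with depth.

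No finite answer is possible for arbitrary models, since an infeasible GDP can have a feasible relaxation. The present work answers both questions for monotone models, which describe the purchase of capacities that must support every selected operating mode. **Table 1.1** summarizes the results. In the worst case, keeping the hierarchy takes the square root of the ratio, and arbitrarily deep hierarchies are asymptotically no worse than two-level ones.

**Table 1.1.** Worst-case ratio of the optimum to the Hull bound, with $s$ constrained disjuncts.

| Model | Formulation | Ratio | Result |
|---|---|---|---|
| Monotone | Nested | $\sqrt{s/2}+\frac14+O(\log s/\sqrt s)$ | Theorem 1 |
| Monotone | Equivalent single-level | $s-1$ | Theorem 2 |
| Monotone with balances | Nested | $\le\sqrt s$, attained for square $s$ | Theorem 3 |

Several lines of work are related. Ruiz and Grossmann (2012) study the relaxations generated by basic steps, and Papageorgiou and Trespalacios (2018) estimate the benefit of a basic step on a given instance. Dey et al. (2018) bound the gap left by sparse cuts in covering problems. For two-stage problems their tight bound is the number of scenarios. Our extremal instances, like theirs, index the variables by a Cartesian product. Fiorini et al. (2021) relax a Boolean formula by replacing conjunctions with intersections and disjunctions with convex hulls. They measure its strength by the pitch of the inequalities it implies. For a monotone formula applied to the unit cube, theirs is a nested Hull relaxation, so Theorem 1 bounds its integrality gap.

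Square-root guarantees are also known in approximation algorithms. Carr et al. (2000) obtain a factor $2\sqrt s$ for a case of red-blue set cover that is a single-level monotone GDP. Chlamtáč et al. (2023) reach $\tilde O(s^{1/3})$ for that problem with other relaxations. When all constraints are variable bounds, the cost of a set of disjuncts is submodular, and the method of Goemans et al. (2009) gives an $O(\sqrt s\log s)$ approximation at any depth. Our contribution is the sharp gap of the nested Hull relaxation itself, for arbitrary depth and arbitrary convex monotone disjuncts.

Section 2 defines the models and their relaxations. Section 3 presents the rounding procedure and the three theorems. Section 4 gives examples, and Section 5 concludes.

## 2. Background: Nested GDP and its Hull Relaxations

A nested GDP is organized as a finite tree. The root $0$ holds the global constraints, and every other node is a disjunct. Each node $v$ owns a possibly empty set $\mathcal D_v$ of disjunctions, each with at least two disjuncts. The constraints written at $v$ define a closed convex subset $P_v$ of the box $B=\{x\in\mathbb R^n:0\le x\le x^{UB}\}$. The model is

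$$
\begin{aligned}
z^*=\min\ & c^Tx && \text{(N-GDP)}\\
s.t.\ \ & Y_0=True\\
& Y_v\Rightarrow x\in P_v && \forall v\\
& \Xi(Y_v,\ Y_j\ \forall j\in D) && \forall v,\ D\in\mathcal D_v .
\end{aligned}
$$

Following Perez and Grossmann (2023), the predicate $\Xi$ selects exactly one disjunct of $D$ if $Y_v$ is *True*, and none otherwise. No further logic constraints are present. A *selection* is the set of *True* nodes in an assignment that satisfies these rules. The feasible set in $x$ is denoted by $S$.

A family of scalars or vectors $a_v$ is called a *flow* if

$$\sum_{j\in D}a_j=a_v\qquad\forall v,\ D\in\mathcal D_v. \tag{1}$$

The continuous relaxation of the inside-out Hull reformulation is then

$$
\begin{aligned}
z_N=\min\ & c^Tx && \text{(rN-GDP-HR)}\\
s.t.\ \ & y \text{ is a flow},\quad y\ge0,\quad y_0=1\\
& u \text{ is a flow},\quad u_0=x\\
& u_v\in y_vP_v && \forall v .
\end{aligned}
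$$

The last line stands for the perspective constraints and the scaled variable bounds.

In the Equivalent Single-Level GDP, each disjunction disaggregates $x$ itself, and an extracted disjunction has a slack disjunct containing $B$. Its relaxation, *rE-GDP-HR*, is obtained by replacing the requirement that $u$ be a flow with

$$x-\sum_{j\in D}u_j\in(1-y_v)B\qquad\forall v,\ D\in\mathcal D_v. \tag{2}$$

Its value is denoted by $z_E$. Finally, $z_F$ denotes the Hull bound after each top-level disjunction has been flattened via basic steps. These values satisfy $z_E\le z_N\le z_F\le z^*$. If there is one top-level disjunction and no global constraint, then $z_F=z^*$ (Balas, 1985).

The model is **monotone** if $c\ge0$ and every $P_v$ is nonempty and satisfies

$$x\in P_v,\quad x\le x'\le x^{UB}\quad\Longrightarrow\quad x'\in P_v .$$

A node is *constrained* if $P_v\ne B$. We write $V$ for the set of constrained nodes and $s=|V|\ge1$. The global constraints, if any, count as one node. Let $\alpha_N(s)$ and $\alpha_E(s)$ be the smallest factors such that

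$$z^*\le\alpha_N(s)\,z_N,\qquad z^*\le\alpha_E(s)\,z_E$$

for all monotone models with at most $s$ constrained nodes.

This class covers three further situations:

- A fixed charge is a new variable with a lower bound in the relevant disjunct.
- Cost-free operating variables that are local to one disjunct can be projected out, so only the projection has to be monotone.
- Suppose each variable either only helps or only hurts feasibility, and $c$ has arbitrary signs. Reflect the variables that hurt, shift the lower bounds to zero, and fix the variables with negative cost at their upper bounds. The result is monotone. In this reading, $z_N/z^*$ is the fraction of the gap between the box bound and the optimum that the relaxation closes.

## 3. Worst-Case Tightness of Continuous Relaxations

### 3.1. Rounding by Reflection

A nonnegative flow $y$ with $y_0=1$ defines a random selection. In each $D\in\mathcal D_v$, independently draw $j$ with probability $y_j/y_v$, and follow the draws from the root. Node $v$ is then selected with probability $y_v$. This is the usual top-down rounding on trees (Garg et al., 2000). Throughout, a draw whose denominator vanishes is made arbitrarily.

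This rounding can lose a factor linear in $s$. Consider $s$ top-level disjunctions, where the $i$-th offers $x\ge2^i$ or no constraint. There is a relaxed solution with $x=1$ and weights $2^{-i}$ on the constrained disjuncts, yet the expected requirement after rounding is at least $s/2$. Disjuncts with small weights must therefore be selected less often than their weights suggest.

To decide which weights are small, we use a reference flow that depends only on the tree. Let $s_v$ be the number of constrained nodes in the subtree of $v$, including $v$, and let $s_D=\sum_{j\in D}s_j$. Define

$$\omega_0=1,\qquad \omega_j=\omega_v\,\frac{s_j}{s_D}\qquad\forall j\in D\in\mathcal D_v, \tag{3}$$

with an equal split when $s_D=0$. Then $\omega$ is a flow, and $0<\omega_v\le1$ whenever $s_v>0$. Weighting by subformula size is a familiar device in formula complexity. The property needed here is the following.

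*Lemma 1.* Let $C$ be a convex cone containing $0$, and write $x\preceq x'$ if $x'-x\in C$. Every flow $u$ with values in $C$ satisfies $\sum_{v\in V}u_v/\omega_v\preceq s\,u_0$. In particular, every selection $\tau$ satisfies

$$\sum_{v\in\tau\cap V}\frac1{\omega_v}\le s. \tag{4}$$

*Proof.* We show, from the leaves upward, that the sum over the subtree of a node $v$ with $s_v>0$ is $\preceq(s_v/\omega_v)u_v$. If $v\in V$, its own term is $u_v/\omega_v$. By induction and (3), a disjunction $D\in\mathcal D_v$ contributes at most

$$\sum_{j\in D:\,s_j>0}\frac{s_j}{\omega_j}u_j=\frac{s_D}{\omega_v}\sum_{j\in D:\,s_j>0}u_j\preceq\frac{s_D}{\omega_v}u_v .$$

Adding these contributions proves the claim. For (4), take $C=\mathbb R_+$ and let $u$ be the indicator vector of $\tau$. *QED*

Given a nonnegative flow $y$ with $y_0=1$, reflect $\omega$ through it by setting $a=2y-\omega$. Write $a^+=\max(a,0)$. In each disjunction $D$, independently draw $j$ with probability $a_j^+/\sum_{j'\in D}a_{j'}^+$. The resulting selection $\sigma$ is called the **reflected selection**. Let $\pi_v=\Pr(v\in\sigma)$.

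*Lemma 2.* Every node satisfies $\pi_v\le(2y_v-\omega_v)^+$. Consequently, $\pi_v>0$ implies $y_v>0$, and $\pi_v\le y_v^2/\omega_v$ for $v\in V$.

*Proof.* The vector $a$ is a flow with $a_0=1=\pi_0$. Suppose that $\pi_v\le a_v^+$, and let $j\in D\in\mathcal D_v$. If $\pi_v=0$, then $\pi_j=0$. Otherwise,

$$\sum_{j'\in D}a_{j'}^+\ge a_v\ge\pi_v>0,$$

which gives $\pi_j\le a_j^+$. The last assertion follows from $(y_v-\omega_v)^2\ge0$. *QED*

The leading constant and the second-order term in Theorem 1 come from an inequality for independent random variables. Define the increasing function

$$\beta(s)=\min\left\{\sqrt s,\ \ \frac14+\sqrt{\frac s2+8\ln(1+\sqrt s)+\frac1{16}}\right\}.$$

*Lemma 3.* Let $Z_1,\dots,Z_L$ be independent 0-1 variables with means $r_\ell>0$. Let $t_\ell>0$ and $q_\ell\ge1$ satisfy

$$r_\ell\le\frac2{t_\ell}-\frac1{q_\ell},\qquad\sum_\ell q_\ell\le s .$$

Then $\mu=\mathbb E\max_\ell t_\ell Z_\ell$ is at most $\beta(s)$.

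*Proof.* Since $r_\ell t_\ell^2\le2t_\ell-t_\ell^2/q_\ell\le q_\ell$, we have $\mu^2\le\sum_\ell r_\ell t_\ell^2\le s$. This is the first bound.

For the second bound, order the indices so that $t_1\le\dots\le t_L$. Let $\mu_\ell$ be the expected maximum of the first $\ell$ terms, with $\mu_0=0$. Fix $\ell$, drop it from $r,t,q$, and put

$$m=\mu_{\ell-1},\qquad \delta=\mu_\ell-m=r(t-m).$$

We have $0\le m\le t<2q$, so $\xi=\sqrt{2m/q}$ lies in $[0,2)$. The arithmetic-geometric mean inequality gives

$$\delta\le\Big(\frac2t-\frac1q\Big)(t-m)=2+\frac mq-\Big(\frac{2m}t+\frac tq\Big)\le\frac{(2-\xi)^2}2\le2 .$$

Thus $\eta=\sqrt{2\delta}-1$ satisfies $-1\le\eta\le1-\xi$, and

$$4m\delta=q\,\xi^2(1+\eta)^2\le q(1-\eta^2)^2\le q(1-\eta^2).$$

For $g(\mu)=2\mu^2-\mu$, it follows that

$$g(\mu_\ell)-g(\mu_{\ell-1})=4m\delta+\delta(2\delta-1)\le q-q\eta^2+\delta\eta(2+\eta). \tag{5}$$

If $\eta\le0$, the right-hand side is at most $q$. If $\eta>0$, then $\xi<1$ and $m<q/2$, so $1+\mu_\ell\le3+q/2\le7q/2$. In this case the excess over $q$ in (5) is at most

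$$3\delta\eta-q\eta^2\le\frac{9\delta^2}{4q}\le\frac{9\delta}{2q}\le\frac{16\,\delta}{1+\mu_\ell}\le16\ln\frac{1+\mu_\ell}{1+\mu_{\ell-1}} .$$

Summing over $\ell$ and using $\mu\le\sqrt s$ yields $2\mu^2-\mu\le s+16\ln(1+\sqrt s)$. Solving for $\mu$ completes the proof. *QED*

### 3.2. Nested GDP

*Theorem 1.* Consider a monotone nested GDP with any number of levels. For every feasible solution $(x,y,u)$ of *rN-GDP-HR*, there is a point $\bar x\in\operatorname{conv}(S)$ with $\bar x\le\beta(s)\,x$. Moreover, for $s\ge4$,

$$\sqrt{\frac s2}+\frac14-\frac3{\sqrt s}\ \le\ \alpha_N(s)\ \le\ \beta(s). \tag{6}$$

Hence $\alpha_N(s)=\sqrt{s/2}+\frac14+O(\log s/\sqrt s)$. The lower bound is attained by linear two-level models with $z_F=z^*$, so (6) also holds for the worst-case ratio $z_F/z_N$.

*Proof. Upper bound.* Draw the reflected selection $\sigma$ and set

$$X_i=\max_{v\in\sigma\cap V}\frac{u_{v,i}}{y_v}\qquad\forall i\in\{1,\dots,n\}, \tag{7}$$

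where an empty maximum is zero. The denominators are positive by Lemma 2. Each point $u_v/y_v$ lies in $P_v\subseteq B$. By monotonicity, $X$ lies in $P_v$ for every $v\in\sigma$, so $X\in S$. It suffices to show that $\bar x=\mathbb EX$ satisfies $\bar x\le\beta(s)x$.

Fix a coordinate $i$. If $x_i=0$, then all $u_{v,i}$ vanish and $X_i=0$. Otherwise, $(u_{v,i}/x_i)_v$ is a nonnegative flow with root value 1. It therefore defines a random selection $\tau$, independent of $\sigma$, with $\Pr(v\in\tau)=u_{v,i}/x_i$. Since a maximum of expectations is at most the expected maximum,

$$X_i\le x_i\,\mathbb E_\tau K(\sigma,\tau),\qquad\text{where}\quad K(\sigma,\tau)=\max_{v\in\sigma\cap\tau\cap V}\frac1{y_v}. \tag{8}$$

It remains to prove that $\mathbb E_\sigma K(\sigma,\tau)\le\beta(s)$ for each fixed selection $\tau$.

For each disjunction owned by a node of $\tau$, record whether the draw for $\sigma$ agrees with $\tau$. These indicators are independent. For $v\in\tau$, the event $v\in\sigma$ states that all indicators on the path to $v$ equal 1, so it is an increasing event. The inequality of Harris (1960) states that decreasing events of independent 0-1 variables are nonnegatively correlated. Applied repeatedly, it gives

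$$\Pr(\sigma\cap A=\emptyset)\ge\prod_{v\in A}(1-\pi_v)\qquad\forall A\subseteq\tau .$$

Let $W=\{v\in\tau\cap V:\pi_v>0\}$, and let $Z_v$, for $v\in W$, be independent 0-1 variables with means $\pi_v$. Taking $A=\{v\in W:1/y_v>\theta\}$ shows that

$$\Pr\big(K(\sigma,\tau)>\theta\big)\le\Pr\Big(\max_{v\in W}Z_v/y_v>\theta\Big)\qquad\forall\theta\ge0 .$$

Integrating over $\theta$ gives the same inequality for the expectations. Now put $t_v=1/y_v$, $q_v=1/\omega_v$ and $r_v=\pi_v$. Lemma 2 and (4) verify the hypotheses of Lemma 3, which gives the required bound. Since $c\ge0$, we obtain $z^*\le\beta(s)z_N$.

*Lower bound.* Let $Q\subseteq\{2,\dots,k\}$ be nonempty. Introduce one variable $x_p\in[0,k]$ for each $p\in\prod_{q\in Q}\{1,\dots,q\}$, and let the objective be the average of these variables. The only constraint is

$$
\begin{bmatrix}Y_1\\[2pt] \displaystyle\bigvee_{l=1}^{q}\begin{bmatrix}W_{ql}\\ x_p\ge q\ \ \forall p:\ p_q=l\end{bmatrix}\ \ \forall q\in Q\end{bmatrix}
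\ \vee\
\begin{bmatrix}Y_2\\ x_p\ge k\ \ \forall p\end{bmatrix}. \tag{9}
$$

This model is monotone, has $1+\sum_{q\in Q}q$ constrained nodes, and satisfies $z_F=z^*$.

Give $Y_1$ weight 1 and each $W_{ql}$ weight $1/q$. Let the disaggregated vector of $W_{ql}$ be the indicator of $\{p:p_q=l\}$. This is a relaxed solution in which every $x_p=1$, so $z_N\le1$.

Selecting $Y_2$ costs $k$. Selecting $Y_1$ and the disjuncts $W_{q,l_q}$ costs the expectation of $\max\{q:p_q=l_q\}$ for a uniformly random $p$, which is at most $k$. The events $p_q=l_q$ are independent and have probabilities $1/q$. Hence, for every choice of the $l_q$, the cost is

$$z^*=\sum_{q\in Q}\ \prod_{q'\in Q:\,q'>q}\Big(1-\frac1{q'}\Big). \tag{10}$$

Given $s\ge4$, let $k\ge3$ be the least integer with $T=k(k+1)/2\ge s$. Let $h=\max(2,T-s)$, so that $2\le h\le k$, and take $Q=\{2,\dots,k\}\setminus\{h\}$. The number of constrained nodes is then $T-h\le s$.

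The product in (10) telescopes. It equals $q/k$ for $q>h$, and $(q/k)\,h/(h-1)$ for $q<h$. Summing, and using $h\le T-s+2$ and $h/(h-1)\le2$, we find

$$z^*=\frac{k+1}2-\frac h{2k}-\frac h{k(h-1)}\ \ge\ \frac14+\frac k4+\frac s{2k}-\frac3k\ \ge\ \frac14+\sqrt{\frac s2}-\frac3k .$$

Since $k^2\ge T\ge s$, this proves (6). *QED*

The rounding can be made deterministic in polynomial time. The probability $\Pr(X_i\le\theta)$ is computed from the leaves upward, by averaging within a disjunction and multiplying across the disjunctions of a node. Each $X_i$ takes at most $s+1$ values, so $\mathbb E\,c^TX$ can be evaluated exactly. Fixing the draws one at a time, without increasing the conditional expectation, produces a feasible point of cost at most $\beta(s)\,c^Tx$.

The lower bound does not depend on having factorially many variables. In (9), keep only $n=\lceil k^5\ln k\rceil$ independently sampled indices $p$. The relaxed solution still costs 1. By Hoeffding's inequality, the cost of a given selection falls by more than $1/k$ with probability at most $e^{-2n/k^4}\le k^{-2k}$. At most $k!$ selections contain $Y_1$, so some sample preserves the lower bound in (6) up to $1/k$.

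### 3.3. Equivalent Single-Level GDP

After the inner disjunctions are extracted, mutually exclusive branches can each use the whole of $x$ in (2). The next theorem gives the exact price of this.

*Theorem 2.* For $s\ge2$, $\alpha_E(s)=s-1$. The ratio is attained by a model with $z_N=z^*$, so the worst-case ratio $z_N/z_E$ is also $s-1$.

*Proof.* Let $(x,y,u)$ be feasible for *rE-GDP-HR*. Call a disjunction *full* if $s_j\ge1$ for all of its disjuncts, and let $f$ be the number of full disjunctions. In a full disjunction $D\in\mathcal D_v$, draw $j$ with probability $y_j/y_v$. In any other disjunction, choose a disjunct with $s_j=0$.

A constrained node $j\ne0$ can be selected only if all disjunctions on its path are full, and it is then selected with probability $y_j$. Define $X\in S$ by (7), and let $e=1$ if $0\in V$ and $e=0$ otherwise. Bounding the maximum by the sum and using (2) gives

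$$\mathbb EX\le e\,x+\sum_{D\text{ full}}\ \sum_{j\in D}u_j\le(e+f)\,x .$$

If the root is the only constrained node, then $e+f=1$. Otherwise, regard both nodes and disjunctions as vertices of a tree, and take the union of the paths from the root to the other $s-e$ constrained nodes. This subtree has at most $s-e$ leaves, and each full disjunction is a vertex of it with at least two children. Hence $f\le s-e-1$, and $z^*\le(s-1)z_E$.

For equality, minimize one variable $x\in[0,1]$ over a chain $D_1,\dots,D_{s-1}$ of binary disjunctions, with $D_1$ owned by the root. For $i<s-1$, one disjunct of $D_i$ requires $x\ge1$, and the other is unconstrained and owns $D_{i+1}$. Both disjuncts of $D_{s-1}$ require $x\ge1$. The nested relaxation gives $x=\sum u_v\ge\sum y_v=1$, where the sums run over the $s$ leaves. Thus $z_N=z^*=1$.

In the single-level relaxation, take $x=1/(s-1)$. Set $y_v=u_v=1/(s-1)$ at the first $s-2$ leaves and $y_v=u_v=1/(2(s-1))$ at the last two. Complete $y$ to a flow, and set $u_v=0$ at the unconstrained disjuncts. The left-hand side of (2) is then zero for every disjunction, so $z_E\le1/(s-1)$. *QED*

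### 3.4. Models with Material Balances

Equality constraints such as material balances are not monotone, and the coordinatewise maximum in (7) may violate them. The square-root law nevertheless persists, with a different constant.

Let $C=\{x\ge0:Ax=0\}$, and suppose that the balances are included in every disjunct. A model is **monotone with balances** if $c\ge0$ and every $P_v$ is a nonempty closed convex subset of $C$ with $P_v+C\subseteq P_v$. For example, a disjunct may impose lower bounds on streams or on nonnegative combinations of streams. In this subsection there are no upper bounds, a node is constrained if $P_v\ne C$, and the perspective constraint reads $u_v\in y_vP_v+C$. Adding upper bounds that leave $z^*$ unchanged can only improve the ratio.

*Theorem 3.* Every nested GDP that is monotone with balances satisfies $z^*\le\sqrt s\,z_N$. Equality is attained whenever $s\ge4$ is a perfect square.

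*Proof.* Let $(x,y,u)$ be a relaxed solution, and let $\preceq$ be the order induced by $C$. Since $u$ is a flow with values in $C$, we have $u_v\preceq x$ for all $v$. Draw the reflected selection $\sigma$, put $\theta=\sqrt s/2$, and define

$$X=\theta x+\sum_{v\in\sigma\cap V}\Big(\frac1{y_v}-\theta\Big)^+u_v .$$

Then $X\in C$. For each $v\in\sigma\cap V$ we have $X\succeq u_v/y_v\in P_v$, so $X\in S$. For $v\in V$ with $y_v>0$, Lemma 2 gives

$$\pi_v\Big(\frac1{y_v}-\theta\Big)^+\le\frac{y_v(1-\theta y_v)^+}{\omega_v}\le\frac1{4\theta\,\omega_v}.$$

By Lemma 1, $\mathbb EX\preceq\big(\theta+\frac s{4\theta}\big)x=\sqrt s\,x$. The upper bound follows because $c$ is nonnegative on $C$.

For equality, let $s=q^2$ and index the variables by $p\in\mathbb Z_q^q$. The objective is their average. Let $C$ consist of the nonnegative vectors of the form

$$x_p=\sum_{i\in\mathbb Z_q}f_i(p_i),$$

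where the $f_i$ are arbitrary real functions. Vectors of this form make up a linear subspace, so $C$ is of the required type. Use $q$ top-level disjunctions indexed by $i\in\mathbb Z_q$. Disjunct $l\in\mathbb Z_q$ of disjunction $i$ requires $x\in C$ and $x_p\ge q$ whenever $p_i=l$. The weights $1/q$, with the indicators of $\{p:p_i=l\}$ as disaggregated vectors, form a relaxed solution of cost 1.

Now let $x$ be feasible for the choices $l_i$. For $r\in\mathbb Z_q$, define the index $p^{(r)}$ by $p^{(r)}_i=l_i+i-r$. Since $p^{(r)}_r=l_r$, we have $x_{p^{(r)}}\ge q$. For each $i$, the values $p^{(r)}_i$ run through all of $\mathbb Z_q$ as $r$ varies. The additive form of $x$ therefore gives

$$c^Tx=\frac1q\sum_{r\in\mathbb Z_q}x_{p^{(r)}}\ge q .$$

Thus $z^*\ge q=\sqrt s$. *QED*

## 4. Examples

### 4.1. The Gain from Flattening

Consider (9) with $Q=\{2,\dots,k\}$, so that $s=k(k+1)/2$. Every constrained disjunct satisfies $c^Tu_v\ge y_v$, which implies $z_N=1$. Equation (10) gives $z_F=z^*=(k+1)/2-1/k$. **Table 4.1** compares this ratio with the bounds of Theorems 1 and 2.

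**Table 4.1.** Ratios for Example 4.1.

| $k$ | $s$ | $z_F/z_N$ | Nested upper bound $\beta(s)$ | Single-level worst case $s-1$ |
|---|---|---|---|---|
| 3 | 6 | 1.67 | 2.45 | 5 |
| 10 | 55 | 5.40 | 6.93 | 54 |
| 100 | 5050 | 50.49 | 50.84 | 5049 |

### 4.2. A Linear Gap with Two Levels

The chain in Theorem 2 is deep, and bound propagation would close its gap. Neither feature is needed for a linear ratio. For even $s\ge4$, minimize $x_1+x_2$ over $[0,1]^2$ subject to

$$\bigvee_{j=1}^{s/2}\begin{bmatrix}Y_j\\[2pt] \begin{bmatrix}W_{j1}\\x_1\ge1\end{bmatrix}\vee\begin{bmatrix}W_{j2}\\x_2\ge1\end{bmatrix}\end{bmatrix}.$$

The bounding box of each outer disjunct is the whole square, and $z_N=z^*=1$. However, $x=(1/s,1/s)$ is feasible for *rE-GDP-HR* with outer weights $2/s$ and inner weights $1/s$.

The same point is feasible for the nested Big-M reformulation with the tight $M$ values of Perez and Grossmann (2023), whose constraints here reduce to $x_i\ge w_{ji}$. Both ratios are at least $s/2$. Keeping the hierarchy in the Big-M reformulation therefore does not give a square-root guarantee.

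### 4.3. The Direction of Monotonicity

Index variables $x_p\in[0,1]$ by $p\in\{1,2,3\}^m$ and maximize their sum. Use $m$ disjunctions with three disjuncts each, so that $s=3m$. Disjunct $l$ of disjunction $i$ forces $x_p=0$ whenever $p_i\ne l$.

Every selection leaves one variable free, so the optimum is 1. The Hull relaxation admits $x_p=1/3$ for all $p$, so the ratio is at least $3^{s/3-1}$. For packing models, the ratio of objective values can thus be exponential. Theorem 1 still applies to them in the gap-closed sense of Section 2.

## 5. Conclusions

For monotone models, the inclusions between the Hull relaxations of a nested GDP have sharp quantitative counterparts. Extracting the nested disjunctions can weaken the bound by a factor of $s-1$, and by no more. Keeping them limits the ratio to $\sqrt{s/2}+1/4+o(1)$ at any depth. This is also the most that flattening via basic steps can recover, even though the flattened model may be exponentially larger. With homogeneous balances, the corresponding factor is $\sqrt s$. The proofs are constructive and turn a relaxed solution into a feasible design with the stated guarantee.

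These are worst-case results, and they do not cover additional logic constraints or general on/off process models such as the case studies of Perez and Grossmann (2023). The exact value of $\alpha_N(s)$ for individual $s$ is not determined, although the two bounds in (6) differ by only $O(\log s/\sqrt s)$. Future work could seek guarantees that depend on the shape of a particular hierarchy, which would indicate where a limited number of basic steps is best spent.

## Nomenclature

| Symbol | Description |
|---|---|
| $\mathcal D_v$, $P_v$ | Disjunctions owned by node $v$, and its constraint set |
| $V$, $s$, $s_v$ | Constrained nodes, their number, and their number in the subtree of $v$ |
| $\sigma$, $\tau$ | Selections |
| $y_v$, $u_v$ | Relaxed indicator and disaggregated vector of node $v$ |
| $\omega_v$, $\pi_v$ | Reference flow and rounding probability |
| $z_E$, $z_N$, $z_F$, $z^*$ | Single-level, nested and flattened Hull bounds, and the optimum |

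## References

Balas, E. (1985). Disjunctive programming and a hierarchy of relaxations for discrete optimization problems. *SIAM Journal on Algebraic and Discrete Methods*, 6, 466–486.

Carr, R. D., Doddi, S., Konjevod, G., & Marathe, M. (2000). On the red-blue set cover problem. *Proceedings of SODA*, 345–353.

Chlamtáč, E., Makarychev, Y., & Vakilian, A. (2023). Approximating red-blue set cover and minimum monotone satisfying assignment. *Proceedings of APPROX/RANDOM*. arXiv:2302.00213.

Dey, S. S., Molinaro, M., & Wang, Q. (2018). Analysis of sparse cutting planes for sparse MILPs with applications to stochastic MILPs. *Mathematics of Operations Research*, 43, 304–332.

Fiorini, S., Huynh, T., & Weltge, S. (2021). Strengthening convex relaxations of 0/1-sets using Boolean formulas. *Mathematical Programming*, 190, 467–482.

Garg, N., Konjevod, G., & Ravi, R. (2000). A polylogarithmic approximation algorithm for the group Steiner tree problem. *Journal of Algorithms*, 37, 66–84.

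Goemans, M. X., Harvey, N. J. A., Iwata, S., & Mirrokni, V. (2009). Approximating submodular functions everywhere. *Proceedings of SODA*, 535–544.

Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56, 13–20.

Papageorgiou, D. J., & Trespalacios, F. (2018). Pseudo basic steps: Bound improvement guarantees from Lagrangian decomposition in convex disjunctive programming. *EURO Journal on Computational Optimization*, 6, 55–83.

Perez, H. D., & Grossmann, I. E. (2023). Extensions to generalized disjunctive programming: Hierarchical structures and first-order logic. arXiv:2303.04375.

Raman, R., & Grossmann, I. E. (1994). Modelling and computational techniques for logic based integer programming. *Computers & Chemical Engineering*, 18, 563–578.

Ruiz, J. P., & Grossmann, I. E. (2012). A hierarchy of relaxations for nonlinear convex generalized disjunctive programming. *European Journal of Operational Research*, 218, 38–47.

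van den Heever, S. A., & Grossmann, I. E. (1999). Disjunctive multiperiod optimization methods for design and planning of chemical process systems. *Computers & Chemical Engineering*, 23, 1075–1095.

Vecchietti, A., & Grossmann, I. E. (2000). Modeling issues and implementation of language for disjunctive programming. *Computers & Chemical Engineering*, 24, 2143–2155.
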